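# DNFs of parities, and unions of cosets in any finite group, are testable with relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a finite group and $\mathcal H$ a lattice of subgroups of $G$, both known to the tester. We give a non-adaptive relative-error algorithm that uses $\mathrm{poly}(s/\varepsilon)$ samples and queries to test whether an unknown set $F\subseteq G$ is a union of at most $s$ cosets of members of $\mathcal H$. The bound does not depend on $G$ or $\mathcal H$. The coordinate subspaces of $\mathbb F_2^n$ give $s$-term DNFs, which recovers a recent theorem of Chen, Pires, Pitassi and Servedio. Allowing all subspaces gives DNFs of parities.

The tester comes from a more general estimator. For any $\theta\in(0,1]$ and $\varepsilon\le\theta/2$, it uses $(s/\varepsilon)^{O(\log(2/\theta))}$ oracle calls to find the largest fraction of $F$ covered by $s$ cosets in which $F$ has density at least $\theta$, up to error $\varepsilon$ in both the fraction and the density. For small $\theta$ this exponent is optimal up to a constant factor, already for $s=1$. It matters that the cosets may overlap: testing for a union of two *disjoint* affine subspaces of $\mathbb F_2^n$ takes $\Omega(n)$ calls. All bounds concern oracle calls, not running time.

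## 1 Introduction

A property tester inspects a few values of an unknown object and decides whether it has a given structure or is far from having it [BLR93, GGR98]. For Boolean functions, "far" usually refers to a fraction of the whole domain. Every sparse function is then close to zero, so the tester need not learn anything about it.

The *relative-error* model [CDH+25a] makes sparse functions meaningful to test. Writing $F=f^{-1}(1)$, it measures the distance to a set $U$ by
$$\mathsf{reldist}(F,U)=\frac{|F\triangle U|}{|F|},$$
and it gives the tester uniform samples from $F$ as well as membership queries.

Chen, Pires, Pitassi and Servedio [CPPS26] showed that $s$-term DNFs can be tested in this model with $\mathrm{poly}(s/\varepsilon)$ calls. Their proof is built on coordinates. It groups terms that share most of their literals, writes each group as a long conjunction times a junta, and learns the juntas implicitly. This leaves open whether dimension-free testability comes from the juntas or from something more basic.

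*DNFs of parities* [Jac97, CS16, HOS18] separate the two possibilities. Each term is an arbitrary system of linear equations over $\mathbb F_2$, so the satisfying set is a union of $s$ affine subspaces. There are no literals to compare and no juntas to learn. The basic probe of [CPPS26], which samples the subcube spanned by two satisfying assignments, also has no useful analogue: the affine span of two points contains nothing else.

We show that this class is nevertheless testable. The proof uses only the group structure, and it does not need commutativity.

### 1.1 Our main results: relative-error testing for unions of cosets

A *lattice of subgroups* of a finite group $G$ is a family $\mathcal H$ of subgroups that contains $\{1\}$ and $G$ and is closed under intersections and joins. (The join of two subgroups is the subgroup they generate.) An *$\mathcal H$-coset* is a set $aH$ with $a\in G$ and $H\in\mathcal H$. Let $\mathcal U_s(\mathcal H)$ be the class of unions of at most $s$ such cosets, including the empty union.

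| $G$ | $\mathcal H$ | $\mathcal U_s(\mathcal H)$ |
|---|---|---|
| $\mathbb F_2^n$ | coordinate subspaces | $s$-term DNFs |
| $\mathbb F_2^n$ | all subspaces | $s$-term DNFs of parities |
| $\mathbb F_q^n$ | $\mathbb F_q$-subspaces | unions of $s$ affine subspaces |
| $\mathbb Z_N$ | all subgroups | unions of $s$ residue classes |
| any finite group | all subgroups | unions of $s$ cosets |

**Theorem 1 (Testing unions of cosets).** *For every finite group $G$, lattice $\mathcal H$, integer $s\ge1$ and $0<\varepsilon\le1/2$, there is a non-adaptive algorithm that makes $\mathrm{poly}(s/\varepsilon)$ oracle calls and, with probability at least $0.9$,*

1. *accepts if $\mathsf{reldist}(F,\mathcal U_s(\mathcal H))\le \varepsilon^2/(1000s^2)$;*
2. *rejects if $\mathsf{reldist}(F,\mathcal U_s(\mathcal H))\ge\varepsilon$.*

*The polynomial does not depend on $G$ or $\mathcal H$.*

The first row of the table recovers the main theorem of [CPPS26], with a tester that is also non-adaptive and mildly tolerant. Theorem 1 also gives $\mathrm{poly}(s/\varepsilon)$-query testers in the standard model (Section 5.3).

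Our second result applies when $F$ is nowhere near a union of cosets. The *density* of a coset $A$ is $|F\cap A|/|A|$. Define
$$\mathrm{cov}_s(F,\theta)=\max\frac{|F\cap(A_1\cup\dots\cup A_{s'})|}{|F|},$$
where the maximum is over collections of $s'\le s$ $\mathcal H$-cosets, each of density at least $\theta$.

**Theorem 2 (Estimating coverage).** *For every finite group $G$, lattice $\mathcal H$, integer $s\ge1$, $\theta\in(0,1]$ and $0<\varepsilon\le\theta/2$, there is a non-adaptive algorithm that makes $(s/\varepsilon)^{O(\log(2/\theta))}$ oracle calls and, with probability at least $0.9$, outputs a number $\widehat c$ with*
$$\mathrm{cov}_s(F,\theta)-\varepsilon\ \le\ \widehat c\ \le\ \mathrm{cov}_s(F,\theta-\varepsilon)+\varepsilon .$$
*The implied constant is absolute.*

Thus polynomially many calls suffice even if 90% of $F$ lies outside the cosets and 90% of each coset is missing from $F$. For a single coset this gives fully tolerant testing.

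**Corollary 3.** *For every $G$, $\mathcal H$ and $0<\varepsilon\le 1/2$, the quantity $\mathsf{reldist}(F,\mathcal U_1(\mathcal H))$ can be estimated to within $\pm\varepsilon$, with probability at least $0.9$, using $\mathrm{poly}(1/\varepsilon)$ calls.*

Finally, we prove two limits.

**Theorem 4 (Lower bounds).** *Let $G=\mathbb F_2^n$ and let $\mathcal H$ consist of all subspaces. The following hold even for adaptive algorithms.*

**(a)** *Suppose that $\theta$ is below an absolute constant, $\varepsilon\le\theta/2$, and $n$ is large enough in terms of $\theta$ and $\varepsilon$. Then the guarantee of Theorem 2 with $s=1$ requires $(1/\varepsilon)^{\Omega(\log(1/\theta))}$ calls.*

**(b)** *Testing with relative error $1/10$ whether $F$ is a union of at most two disjoint affine subspaces requires $\Omega(n)$ calls.*

We have not optimized the polynomials, and their degrees are large. The final search of our algorithm takes time exponential in $\mathrm{poly}(s/\varepsilon)$. For $s\ge2$ we do not obtain an additive estimate of the relative distance itself.

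### 1.2 Background and related work

**Standard-model testing.** Single conjunctions and affine subspaces were tested in [PRS02, GR20]. DNFs can be tested with $\mathrm{poly}(s/\varepsilon)$ queries [DLM+07, Bsh20]. The implicit learning method of [GOS+11] handles subclasses of functions of Fourier dimension $d$, at a cost exponential in $d$. A DNF of parities is in general only approximated by a function of dimension $O(s\log(s/\varepsilon))$. We know of no published polynomial bound for testing this class, even in the standard model.

**Relative-error testing.** Dimension-free testers are known for conjunctions and decision lists [CPPS25a], for juntas and their subclasses [CPPS25b], and for DNFs [CPPS26]. The conjunction tester begins by checking closeness to a single subspace. Halfspaces require $\widetilde\Omega(\log n)$ calls [CDH+25b].

**Additive combinatorics.** Distributions that are nearly fixed by self-convolution are close to uniform on a subgroup [BCLR08]. Over $\mathbb F_2^n$, the polynomial Freiman–Ruzsa theorem [GGMT25] relates additive statistics of a set to its intersections with subspaces, up to polynomial losses. Theorem 2 estimates such intersections to additive accuracy, for several cosets at once and in every finite group.

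**Sources of the ideas.** Our probe generalizes the subcube probe of [CPPS26], and we follow that paper in discarding pieces that carry little of $F$. The other ingredients with earlier sources are:

- enumerating all guesses about a small sample [GGR98];
- approximating a convolution by randomly sampled shifts [CS10];
- the argument, going back to Freiman [Fre73], that a set of very small doubling yields a subgroup;
- the folklore diameter bound for graphs of large minimum degree;
- generic-group lower bounds [Sho97].

## 2 Technical overview

### 2.1 High-level ideas

Suppose that $F$ contains a coset $A=aV$ with $|A|\ge|F|/K$, where $K\approx s/\varepsilon$. We cannot hope to identify $V$, since $F$ may have many different covers. We look instead for a function that $V$ nearly preserves.

**Candidates.** If $v_1,\dots,v_m$ are random elements of $V$, then
$$\varphi(x)=\frac1m\sum_i f(xv_i)$$
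approximates the density of $F$ in $xV$. So $\varphi$ is nearly invariant under right translation by $V$. For samples $b,b'$ from $F$, the element $b^{-1}b'$ is uniform in $V$ whenever both samples land in $A$. A polynomially long list of such *shifts* therefore contains a suitable $m$-tuple.

We try every tuple. There are exponentially many, but they share their queries, because how much a translation moves $\varphi$ is an average of quantities that each involve only two shifts.

**Capturing points.** A candidate captures $x\in F$ if $\varphi(x)$ is large and the smallest member of $\mathcal H$ containing $a^{-1}x$ nearly preserves $\varphi$. The algorithm reports the largest fraction of fresh samples captured by $s$ candidates.

### 2.2 From almost invariance to an exact coset

For an arbitrary $F$, we must show that the captured points lie in a real coset of high density. The elements that nearly preserve $\varphi$ need not form a subgroup, since errors add up along a product.

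A counting argument limits this. Only $O(|F|/\theta)$ group elements can nearly preserve $\varphi$, while a useful candidate supplies at least $|F|/K$ generators. Balls in the resulting Cayley graph grow at least linearly until they fill the generated subgroup. Hence every element of that subgroup is a product of $O(K/\theta)$ generators, and the total error stays small.

### 2.3 Sampling from a coset that is mostly missing

When $F\cap A$ has low density in $A$, the elements $b^{-1}b'$ may miss most of $V$. We then pad the samples with random elements of an explicitly known subgroup $L\le V$.

Either one more generator for $L$ raises the entropy of a padded sample by a constant, or padded samples are already nearly uniform on a coset that can replace $A$. The entropy can rise by at most $\ln(1/\theta)$ in total. This accounts for the exponent in Theorem 2.

## 3 Preliminaries

### 3.1 The model

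The input is a nonempty set $F\subseteq G$ with indicator function $f$. An *oracle call* is a uniform sample from $F$ or a query to $f$. An algorithm is *non-adaptive* if it chooses all its queries from the samples and its own coins, before any query is answered. The distance from $F$ to a class is the minimum distance to a member.

For $X\subseteq G$, let $[X]$ be the smallest member of $\mathcal H$ containing $X$, and write $[g]=[\{g\}]$. The algorithm can sample uniformly from $[X]$ without oracle calls. For DNFs, $a+[a+b]$ is the subcube spanned by $a$ and $b$.

We write $x\sim X$ for a uniform draw from $X$.

### 3.2 Translations and averages

For $\varphi:G\to\mathbb R$ and a subgroup $H$, let
$$(R_g\varphi)(x)=\varphi(xg),\qquad \Pi_H\varphi=\mathbb E_{h\sim H}\,R_h\varphi .$$
Then $\Pi_H$ is the orthogonal projection onto functions that are constant on left cosets of $H$. In particular, $\Pi_Hf(x)$ is the density of $xH$. We use the normalization
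$$\langle\varphi,\psi\rangle=\frac1{|F|}\sum_{x\in G}\varphi(x)\psi(x),\qquad\|\varphi\|^2=\langle\varphi,\varphi\rangle .$$

**Fact 3.1.** *Let $\|\cdot\|_*$ be a norm preserved by every $R_g$, and let $\ell(g)=\|R_g\varphi-\varphi\|_*$. Then $\ell(gh)\le\ell(g)+\ell(h)$, and for every subgroup $H$,*
$$\|\varphi-\Pi_H\varphi\|_*\ \le\ \max_{h\in H}\ell(h)\ \le\ 2\|\varphi-\Pi_H\varphi\|_* .$$

*Proof.* Apply the triangle inequality, using $R_{gh}=R_gR_h$ and $R_h\Pi_H=\Pi_H$ for $h\in H$. ∎

### 3.3 Parameters

Fix $s,\theta,\varepsilon$ as in Theorem 2, and set
$$K=\lceil10s/\varepsilon\rceil,\qquad k=\lceil4K/\theta\rceil,\qquad D=3k+1,\qquad \eta=\frac{\varepsilon}{6D\sqrt K},$$
$$r=\lfloor200\ln(1/\theta)\rfloor,\qquad t=\lceil K^2\ln(100s(r+1))\rceil,\qquad m=\lceil400s/\eta^2\rceil,\qquad u=4K^2m .$$
Note that $K\ge20$. Since $\theta\ge2\varepsilon$, all of $K,D,1/\eta,r,t,m,u$ are at most $\mathrm{poly}(s/\varepsilon)$.

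## 4 Two structural lemmas

### 4.1 Almost invariance yields a dense coset

For a tuple $I=(v_1,\dots,v_m)\in G^m$, define
$$\varphi_I(x)=\frac1m\sum_{i=1}^m f(xv_i),\qquad \lambda_I(g)=\|\varphi_I-\Pi_{[g]}\varphi_I\|^2 .$$
The function $\varphi_I$ is nonnegative and its values sum to $|F|$.

For $a\in G$ and $\tau>0$, define
$$Y_\tau(a,I)=\{x\in F:\ \lambda_I(a^{-1}x)\le\tau\ \text{ and }\ \varphi_I(x)\ge\theta-\varepsilon/2\}$$
if $\lambda_I(v_i)\le\tau$ for every $i$. Otherwise set $Y_\tau(a,I)=\emptyset$.

**Lemma 4.1.** *If $|Y_{\eta^2}(a,I)|\ge|F|/K$, then $Y_{\eta^2}(a,I)$ is contained in an $\mathcal H$-coset of density at least $\theta-\varepsilon$.*

*Proof.* Write $Y=Y_{\eta^2}(a,I)$, $\varphi=\varphi_I$ and $\ell(g)=\|R_g\varphi-\varphi\|$. Let
$$S=\bigcup_{x\in Y}[a^{-1}x]\ \cup\ \bigcup_{i=1}^m[v_i],$$
and let $H$ be the subgroup generated by $S$. The set $S$ is symmetric, contains $1$, and has size at least $|Y|\ge|F|/K$. The subgroup $H$ is a join of members of $\mathcal H$, so $H\in\mathcal H$. Also $Y\subseteq aH$.

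By Fact 3.1 we have $\ell\le2\eta$ on $S$. Hence
$$\ell(g)\le2D\eta=\frac{\varepsilon}{3\sqrt K}\le\frac{\theta}{6\sqrt K}\qquad\text{for all }g\in S^D. \tag{1}$$

*The ball $S^D$ is small.* Let $Z=\{x:\varphi(x)\ge\theta/2\}$, so that $|Z|\le2|F|/\theta$. Fix $g\in S^D$. Every $y\in Y$ has $\varphi(y)\ge3\theta/4$, so $yg\notin Z$ implies $|\varphi(yg)-\varphi(y)|>\theta/4$. By (1), the number of such $y$ is at most
$$\frac{16}{\theta^2}\,|F|\,\ell(g)^2\le\frac{16|F|}{36K}<\frac{|Y|}2 .$$
There are exactly $|Y||Z|$ pairs $(y,g)\in Y\times G$ with $yg\in Z$, and each $g\in S^D$ occurs in at least $|Y|/2$ of them. Therefore
$$|S^D|\le2|Z|\le 4|F|/\theta\le k|S| .$$

*The ball is all of $H$.* Suppose not. Then there are elements $g_0,\dots,g_k$ whose word lengths with respect to $S$ are exactly $0,3,\dots,3k$. Elements of $g_iS$ have word length within $1$ of $3i$. So the sets $g_iS$ are pairwise disjoint subsets of $S^{3k+1}=S^D$. This gives $|S^D|\ge(k+1)|S|$, a contradiction.

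*The coset $aH$ is dense.* Since $H=S^D$, Fact 3.1 and (1) give
$$\|\varphi-\Pi_H\varphi\|\le\frac{\varepsilon}{3\sqrt K}. \tag{2}$$
Every $v_i$ lies in $H$, so $\Pi_H\varphi=\Pi_Hf$. On $aH$ this function equals the density of $aH$. If that density were below $\theta-\varepsilon$, then $\varphi-\Pi_H\varphi$ would exceed $\varepsilon/2$ throughout $Y$. Its norm would then exceed $\varepsilon/(2\sqrt K)$, contradicting (2). ∎

### 4.2 Padding samples with a known subgroup

Let $A$ be a coset of $V\in\mathcal H$ with density at least $\theta$. Let $B=F\cap A$, suppose that $|B|\ge|F|/K$, and fix $b_0\in B$.

For $L\in\mathcal H$ with $L\le V$, let $\nu_L$ be the distribution of $bh$, where $b\sim B$ and $h\sim L$. It is supported on $A$, and $\nu_{L'}=\Pi_{L'}\nu_L$ whenever $L\le L'$. For $b\in B$, put
$$L_b=[L\cup\{b_0^{-1}b\}]\le V .$$
Call $b$ *productive for $L$* if $d_{\rm TV}(\nu_L,\nu_{L_b})>1/20$. We write $\mathrm{Ent}$ for Shannon entropy in nats.

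**Lemma 4.2.** **(i)** *If $b$ is productive for $L$, then $\mathrm{Ent}(\nu_{L_b})>\mathrm{Ent}(\nu_L)+1/200$.*

**(ii)** *If at most $|B|/K$ elements are productive for $L$, then there is $W\in\mathcal H$ with the following properties.*

- *The coset $b_0W$ has density at least $\theta$ and contains all but at most $|F|/K$ points of $B$.*
- *For independent $b,b'\sim F$ and $h,h'\sim L$, and for every $w\in W$,*
$$\Pr\big[(bh)^{-1}(b'h')=w\big]\ge\frac1{2K^2|W|}. \tag{3}$$

*Proof.* (i) The distribution $\nu_{L_b}$ is obtained by averaging $\nu_L$ over cosets of $L_b$. The entropy difference therefore equals $\mathrm{KL}(\nu_L\,\|\,\nu_{L_b})$. By Pinsker's inequality this exceeds $2/20^2$.

(ii) Write $\nu=\nu_L$ and $\ell(g)=d_{\rm TV}(R_g\nu,\nu)$. Let $B'$ be the set of unproductive elements of $B$, and note that $b_0\in B'$. Put $C=B'L$ and $W=C^{-1}C$. Then $\nu(C)\ge|B'|/|B|\ge0.95$.

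*The set $W$ belongs to $\mathcal H$.* By Fact 3.1, $\ell\le1/10$ on $L_b$ for every $b\in B'$. Each element of $W$ has the form
$$\big(b_0^{-1}bh\big)^{-1}\big(b_0^{-1}b'h'\big)\in L_bL_{b'},\qquad b,b'\in B',\quad h,h'\in L. \tag{4}$$
So $\ell\le1/5$ on $W$.

Conversely, suppose that $\ell(g)<0.9$. Then $\nu(Cg)\ge\nu(C)-\ell(g)>0.05$, so $Cg$ meets $C$, and hence $g\in W$.

A product of two elements of $W$ has $\ell\le2/5$, so it lies in $W$. Thus $W$ is a subgroup. It contains every $L_b$ with $b\in B'$, and by (4) these subgroups generate it. Hence $W\in\mathcal H$ and $W\le V$.

*Coverage and density.* We have $B'\subseteq C\subseteq b_0W$, so $b_0W$ misses at most $|B|/K\le|F|/K$ points of $B$. If $W=V$, then $b_0W=A$ has density at least $\theta$. Otherwise $|W|\le|V|/2$, and the density is at least $2\cdot0.95\,\theta\ge\theta$.

*Proof of (3).* Fact 3.1 gives $d_{\rm TV}(\nu,\Pi_W\nu)\le1/5$. The distribution $\Pi_W\nu$ is constant on $b_0W$ and gives that coset mass at least $0.95$. So $\nu$ is within total variation distance $1/4$ of the uniform distribution on $b_0W$. Equivalently, the function $\kappa(y)=\min\{1,|W|\nu(y)\}$ has average at least $3/4$ on $b_0W$.

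For $b\sim F$ and $h\sim L$, the law of $bh$ is pointwise at least $\nu/K$. The probability in (3) is therefore at least
$$\frac1{K^2|W|^2}\sum_{y\in b_0W}\kappa(y)\kappa(yw)\ \ge\ \frac1{K^2|W|^2}\sum_{y\in b_0W}\big(\kappa(y)+\kappa(yw)-1\big)\ \ge\ \frac1{2K^2|W|}.\qquad∎$$

## 5 Main algorithm and its analysis

### 5.1 The algorithm Estimate-Coverage

For $v,g,v'\in G$, define
$$c(v,g,v')=\Pr_{z\sim F,\ h\sim[g]}\big[zv^{-1}hv'\in F\big].$$
One sample and one query give a Bernoulli variable with this mean.

Substituting $z=xv_i$ in the inner product gives
$$\langle\varphi_I,\Pi_{[g]}\varphi_I\rangle=\frac1{m^2}\sum_{i,j}c(v_i,g,v_j).$$
Since $\Pi_{[g]}$ is an orthogonal projection and $[1]=\{1\}$, it follows that
$$\lambda_I(g)=\frac1{m^2}\sum_{i,j=1}^m\big(c(v_i,1,v_j)-c(v_i,g,v_j)\big). \tag{5}$$
This identity lets all candidates share their queries.

> **Algorithm Estimate-Coverage$(s,\theta,\varepsilon)$**
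>
> **Phase 1: Generating shifts.**
>
> 1. Draw pools $\mathcal P_0,\dots,\mathcal P_r$, each consisting of $t$ samples from $F$.
> 2. For each $0\le j\le r$ and each $(b_0,\dots,b_j)\in\mathcal P_0\times\dots\times\mathcal P_j$, let $L=[\{b_0^{-1}b_1,\dots,b_0^{-1}b_j\}]$. Generate $u$ *shifts* $(bh)^{-1}(b'h')$, using fresh $b,b'\sim F$ and $h,h'\sim L$ for each.
> 3. Let $\mathcal V$ be the list of all shifts. A *candidate* is a pair $(a,I)\in\mathcal P_0\times\mathcal V^m$. Let $M=t|\mathcal V|^m$ be the number of candidates.
>
> **Phase 2: Making the queries.**
>
> 4. Draw $N=\Theta(s\log(M+1)/\varepsilon^2)$ samples $x_1,\dots,x_N$ from $F$. Query $f(x_iv)$ for all $i$ and all $v\in\mathcal V$.
> 5. Let $\Gamma$ consist of $1$, the shifts, and all elements $a^{-1}x_i$ with $a\in\mathcal P_0$. Estimate $c(v,g,v')$ for all $v,v'\in\mathcal V$ and $g\in\Gamma$, using $\Theta(\eta^{-4}\log(|\mathcal V||\Gamma|))$ independent trials for each triple.
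>
> **Phase 3: Choosing candidates.**
>
> 6. Compute estimates $\widehat\lambda_I(g)$ from (5). Say that $(a,I)$ *captures* $x_i$ if $\varphi_I(x_i)\ge\theta-\varepsilon/2$ and $\widehat\lambda_I(g)\le\eta^2/2$ both for $g=a^{-1}x_i$ and for every entry $g$ of $I$.
> 7. Output the largest fraction $\widehat c$ of $x_1,\dots,x_N$ that at most $s$ candidates capture together.

No query depends on the answer to another, so the algorithm is non-adaptive.

For the number of calls, we have $|\mathcal V|\le(r+1)t^{r+1}u=(s/\varepsilon)^{O(r+1)}$. Hence $\log M$ and $N$ are $\mathrm{poly}(s/\varepsilon)$. Also $|\Gamma|\le1+|\mathcal V|+tN$. The total number of calls is
$$O\big(N|\mathcal V|+|\mathcal V|^2|\Gamma|\,\eta^{-4}\log(|\mathcal V||\Gamma|)\big)=(s/\varepsilon)^{O(\log(2/\theta))}.$$

The analysis needs the following guarantee for Phase 1, which is proved in Section 6.

**Lemma 5.1.** *Fix an $\mathcal H$-coset $A$ of density at least $\theta$ with $|F\cap A|\ge|F|/K$. With probability at least $1-3/(100s)$, Phase 1 produces a candidate $(a,I)$ such that $Y_{\eta^2/4}(a,I)$ contains all but at most $2|F|/K$ points of $F\cap A$.*

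### 5.2 Proof of Theorem 2 assuming Lemma 5.1

Write $Y^-=Y_{\eta^2/4}$ and $Y^+=Y_{\eta^2}$. Fix at most $s$ cosets that attain $\mathrm{cov}_s(F,\theta)$. Consider the following three events.

1. **The candidates exist.** The conclusion of Lemma 5.1 holds for each of these cosets that contains at least $|F|/K$ points of $F$. This fails with probability at most $0.03$.

2. **The sample is representative.** For every union of at most $s$ sets $Y^-(a,I)$, and every union of at most $s$ sets $Y^+(a,I)$, the fraction of the $x_i$ in the union is within $\varepsilon/10$ of the fraction of $F$ in it. There are at most $2(M+1)^s$ such unions, and they are fixed once Phase 1 ends. By Hoeffding's inequality and a union bound, this fails with probability at most $0.01$ when the constant in $N$ is large enough.

3. **The estimates are accurate.** Every estimate in step 5 has error at most $\eta^2/8$. By the same argument, this fails with probability at most $0.01$.

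Assume that all three events hold. By (5), $|\widehat\lambda_I(g)-\lambda_I(g)|\le\eta^2/4$ for all $I\in\mathcal V^m$ and $g\in\Gamma$. Consequently
$$x_i\in Y^-(a,I)\quad\Longrightarrow\quad(a,I)\text{ captures }x_i\quad\Longrightarrow\quad x_i\in Y^+(a,I). \tag{6}$$

*The lower bound on $\widehat c$.* Discard the optimal cosets that contain fewer than $|F|/K$ points of $F$. Replace each remaining one by the set $Y^-(a,I)$ from Lemma 5.1. At most $2|F|/K$ points are lost per coset. By (6) and the second event,
$$\widehat c\ \ge\ \mathrm{cov}_s(F,\theta)-\frac{2s}K-\frac\varepsilon{10}\ \ge\ \mathrm{cov}_s(F,\theta)-\varepsilon .$$

*The upper bound on $\widehat c$.* Take the candidates chosen in step 7. By (6) and the second event, their sets $Y^+(a,I)$ cover at least a $\widehat c-\varepsilon/10$ fraction of $F$. Discard those sets of size less than $|F|/K$. By Lemma 4.1, each remaining set lies in an $\mathcal H$-coset of density at least $\theta-\varepsilon$. Therefore
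$$\mathrm{cov}_s(F,\theta-\varepsilon)\ \ge\ \widehat c-\frac\varepsilon{10}-\frac sK\ \ge\ \widehat c-\varepsilon .\qquad∎$$

### 5.3 Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Let $\alpha=\varepsilon/(200s)$. Run Estimate-Coverage$(s,1-\alpha,\alpha)$, and accept if and only if $\widehat c\ge1-\varepsilon/2$. For this density we have $r=0$, so every shift is simply $b^{-1}b'$ and the number of calls is $\mathrm{poly}(s/\varepsilon)$. Assume that the guarantee of Theorem 2 holds.

*The yes case.* Let $\delta=\varepsilon^2/(1000s^2)$, and let $U\in\mathcal U_s(\mathcal H)$ satisfy $|F\triangle U|\le\delta|F|$. If one of the cosets $A$ forming $U$ has density below $1-\alpha$, then
$$\alpha|A|<|A\setminus F|\le\delta|F|,$$
so $|A|<\varepsilon|F|/(5s)$. Discarding all such cosets shows that $\mathrm{cov}_s(F,1-\alpha)\ge1-\delta-\varepsilon/5$. Hence $\widehat c\ge1-\delta-\varepsilon/5-\alpha\ge1-\varepsilon/2$.

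*The no case.* Suppose that the algorithm accepts. Then at most $s$ cosets of density at least $1-2\alpha$ cover a $1-\varepsilon/2-\alpha$ fraction of $F$. Each of them has at most $\frac{2\alpha}{1-2\alpha}|F|\le3\alpha|F|$ points outside $F$. Their union is at relative distance at most $\varepsilon/2+\alpha+3s\alpha<\varepsilon$ from $F$. ∎

**The standard model.** The usual reduction [CDH+25a] applies. Suppose that the tester needs $Q$ samples. Query $O(Q/\varepsilon)$ uniform points of $G$, and accept if fewer than $Q$ of them lie in $F$. Otherwise run the tester on the first $Q$ that do. A set that differs from every member of $\mathcal U_s(\mathcal H)$ in at least $\varepsilon|G|$ points has size at least $\varepsilon|G|$, because the class contains $\emptyset$. It also has relative distance at least $\varepsilon$. So it is rejected with probability at least $2/3$.

*Proof of Corollary 3.* A coset of density $\theta>0$ that covers a fraction $\kappa$ of $F$ is at relative distance $1-\kappa(2-1/\theta)$ from $F$. The empty set is at distance $1$. Hence
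$$1-\mathsf{reldist}(F,\mathcal U_1(\mathcal H))=\max_{1/2\le\theta\le1}\ \mathrm{cov}_1(F,\theta)\,(2-1/\theta). \tag{7}$$
Let $\gamma=\varepsilon/20$. Apply Theorem 2 with accuracy $\gamma$ at each point $\theta$ of a grid on $[1/2,1]$ with spacing at most $\gamma$, including the endpoints. Take medians of $O(\log(1/\varepsilon))$ runs, so that all estimates $\widehat c_\theta$ are valid with probability at least $0.9$. The function $2-1/\theta$ is increasing and $5$-Lipschitz on $[1/2-\gamma,1]$. So $\max_\theta\widehat c_\theta(2-1/\theta)$ is within $6\gamma$ of (7). ∎

## 6 Finding the candidates: proof of Lemma 5.1

Let $A$ be a coset of $V\in\mathcal H$ as in the lemma, and let $B=F\cap A$. The choices below are made only in the analysis. The algorithm tries all of them.

**Choosing the padding subgroup.** Pick $b_0\in\mathcal P_0\cap B$ and start with $L=\{1\}$. Suppose that $b_1,\dots,b_j$ have been chosen. If at most $|B|/K$ elements are productive for $L$, stop. Otherwise pick a productive element $b_{j+1}\in\mathcal P_{j+1}$ and replace $L$ by $L_{b_{j+1}}$.

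The entropy of $\nu_L$ starts at $\ln|B|$ and never exceeds $\ln|A|\le\ln|B|+\ln(1/\theta)$. By Lemma 4.2(i), no productive element exists after $r$ steps. So the procedure uses only the pools $\mathcal P_0,\dots,\mathcal P_r$.

Each pool that is used must hit a set of at least $|F|/K^2$ points of $F$, and this set is determined by the earlier pools. The probability that some pool fails is at most
$$(r+1)e^{-t/K^2}\le\frac1{100s}.$$
Condition on pools for which the procedure succeeds. Its final subgroup $L$ is one of those used in step 2 of the algorithm. Let $W$ be the subgroup given by Lemma 4.2(ii).

**Choosing the shifts.** By (3), each of the $u$ shifts generated from $L$ can be viewed as follows: with probability $1/(2K^2)$ it is drawn uniformly from $W$, and otherwise it is drawn from some other distribution.

The expected number of draws of the first kind is $2m$. By a Chernoff bound, there are fewer than $m$ of them with probability at most $e^{-m/4}\le1/(100s)$. Otherwise, let $I=(v_1,\dots,v_m)$ be the first $m$ of them. These are independent and uniform in $W$.

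For each $x$, the value $\varphi_I(x)$ is an average of $m$ independent bits with mean $\Pi_Wf(x)$. Therefore
$$\mathbb E\,\|\varphi_I-\Pi_Wf\|^2\le\frac1{m|F|}\sum_{x\in G}\Pi_Wf(x)=\frac1m .$$
By Markov's inequality, except with probability $1/(100s)$,
$$\|\varphi_I-\Pi_Wf\|^2\le\frac{100s}m\le\frac{\eta^2}4. \tag{8}$$

**The candidate $(b_0,I)$ works.** Let $g\in W$. Since $W\in\mathcal H$, we have $[g]\le W$, so $\Pi_Wf$ is constant on left cosets of $[g]$. Among functions with this property, $\Pi_{[g]}\varphi_I$ is the closest to $\varphi_I$. Thus (8) gives $\lambda_I(g)\le\eta^2/4$. This applies to every $v_i$, and to $b_0^{-1}x$ for every $x\in b_0W$.

On $b_0W$ we have $\Pi_Wf\ge\theta$. By (8), the number of $x\in b_0W$ with $\varphi_I(x)<\theta-\varepsilon/2$ is at most $\eta^2|F|/\varepsilon^2\le|F|/K$.

So $Y_{\eta^2/4}(b_0,I)$ contains all but at most $|F|/K$ points of $F\cap b_0W$. The latter set contains all but at most $|F|/K$ points of $B$. The three failure probabilities sum to at most $3/(100s)$. ∎

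## 7 Lower bounds: proof of Theorem 4

The notation in this section is independent of the parameters in Section 3.3.

### 7.1 Hiding a set in a random affine subspace

Let $E$ be an $\mathbb F_2$-vector space with $\dim E<n$, and let $F_0\subseteq E$. Set $F=\iota(F_0)$, where $\iota:E\to\mathbb F_2^n$ is a uniformly random affine injection.

Consider an algorithm that makes at most $q$ calls. We may give it $q$ samples $\iota(x_1),\dots,\iota(x_q)$ in advance, where $x_i\sim F_0$. Suppose that the $x_i$ are affinely independent. Their images then form a uniformly random affinely independent tuple, whatever $F_0$ and the $x_i$ are.

Define the *ideal run* of the algorithm as follows. A query $\sum_{i\in T}\iota(x_i)$ with $|T|$ odd is answered according to whether $\sum_{i\in T}x_i\in F_0$. Every other query is answered $0$.

**Lemma 7.1.** *For any fixed $F_0$ and affinely independent $x_1,\dots,x_q$, the real and ideal runs differ with probability at most $q\,2^{\dim E-n}$.*

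*Proof.* Condition on the images $\iota(x_i)$ and on the algorithm's coins. This fixes the ideal run. Queries in the affine span of the images are answered correctly. By symmetry, each point outside that span lies in $\iota(E)$ with probability at most $2^{\dim E-n}$. Take a union bound over the queries. ∎

### 7.2 The exponent in Theorem 2 is necessary

Let $d$ be the largest integer with $4d/2^d\ge\theta$, so that $d=\Theta(\log(1/\theta))$. Let $k=\lfloor d/\varepsilon\rfloor$.

By the Gilbert–Varshamov bound, there is an absolute constant $\beta>0$ such that for all large $d$ there is a binary linear code of length $4d$, dimension $3d$ and minimum distance at least $\beta d$. Put $q=\lfloor\varepsilon^{-\beta d/4}/100\rfloor$.

For a subspace $\mathcal C\le\mathbb F_2^k$, let
$$E=\mathbb F_2^{q+10}\times(\mathbb F_2^k/\mathcal C),\qquad F_0=\bigcup_{i=1}^k\ \mathbb F_2^{q+10}\times\{e_i+\mathcal C\}.$$
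Call the $k$ sets in this union *cells*. In the no case, $\mathcal C=\{0\}$. In the yes case, $\mathcal C$ is the code above, placed on a uniformly random set of $4d$ coordinates. For large $d$ the cells are distinct in both cases.

**The two cases have different answers.** In the yes case, the $4d$ chosen cells lie in a subspace whose size is $2^d$ times that of a cell. So $\mathrm{cov}_1(F,\theta)\ge4d/k$.

In the no case, it suffices to consider affine subspaces of $E$, since intersecting with $\iota(E)$ preserves coverage and cannot lower density. A subspace that meets exactly $j\ge1$ cells projects onto at least $2^{j-1}$ points of $\mathbb F_2^k$, with fibers of equal size. Its density is therefore at most $j/2^{j-1}$. By the maximality of $d$,
$$\theta-\varepsilon\ge\theta/2>(d+1)/2^d .$$
So density $\theta-\varepsilon$ forces $j\le d$, and $\mathrm{cov}_1(F,\theta-\varepsilon)\le d/k$.

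As $\varepsilon\le d/k$, a correct output is at least $3d/k$ in the yes case and at most $2d/k$ in the no case.

**The two cases look alike.** A sample consists of a uniform first component and a uniform cell index. Use the same choices in both cases. The $q$ first components are linearly independent except with probability $2^{-10}$.

Fix the ideal run in the no case. It is independent of the placement of the code. Each of its queries in the span of the samples determines a vector $y\in\mathbb F_2^k$, namely the sum of the unit vectors of the cells involved. The answer in the yes case can differ only if $y+e_i$ is a nonzero codeword for some $i$.

A fixed vector is a nonzero codeword with probability at most $(4d/k)^{\beta d}$, because it must have weight at least $\beta d$ and be supported on the chosen coordinates. So each query separates the two runs with probability at most
$$k\,(4d/k)^{\beta d}\le(d/\varepsilon)(8\varepsilon)^{\beta d}\le\varepsilon^{\beta d/4}.$$
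The last step holds for large $d$ because $\varepsilon\le2d/2^d$.

The two ideal runs therefore differ with probability at most $1/100$. By Lemma 7.1, for large $n$ the output distributions in the two cases are within total variation distance $1/50$. Hence $q$ calls do not suffice, which proves part (a). ∎

### 7.3 Disjoint unions are hard to test

Let $d=\lfloor n/3\rfloor$ and $E=\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2$. For $\sigma\in\{0,1\}$, let $F_0=A_1\cup A_2$, where
$$A_1=\mathbb F_2^d\times\{0\}\times\{0\},\qquad A_2=\{0\}\times\mathbb F_2^d\times\{\sigma\}.$$
If $\sigma=1$, this is a disjoint union of two affine subspaces.

**The case $\sigma=0$ is far from the class.** Identify $E$ with its image, and put $P=2^d$. Suppose that $U_1,U_2$ are disjoint, that each is an affine subspace or empty, and that $|F\triangle(U_1\cup U_2)|\le|F|/10<P/5$. Then $|U_j|\le3P$ for both $j$.

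An affine subspace containing at least $P/4$ points of each $A_i$ has at least $P^2/16$ points. For large $n$, neither $U_j$ can be such a subspace.

On the other hand, at least $4P/5$ points of each $A_i$ are covered. After renumbering, $U_i$ thus contains at least $2P/5$ points of $A_i$, and the other set contains fewer than $P/4$. So $U_i$ contains more than $P/2$ points of $A_i$, and hence all of $A_i$. Both $U_1$ and $U_2$ then contain the point where $A_1$ and $A_2$ meet, a contradiction.

**The two cases look alike.** Let $q\le n/4$. Up to total variation distance $2^{-d}$, a sample is generated by choosing a uniform side $A_i$ and a uniform vector of $\mathbb F_2^d$. The $q$ vectors are linearly independent except with probability $2^{q-d}$.

When they are independent, a sum of an odd number of samples lies in $F_0$ exactly when all its terms come from the same side. This rule does not depend on $\sigma$, so the two ideal runs are identically distributed. By Lemma 7.1, the acceptance probabilities for $\sigma=0$ and $\sigma=1$ differ by $o(1)$. This proves part (b). ∎
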